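# Sparse Network Inference without a Detection Model: When Two Replicate Counts Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under-counted bipartite networks are usually analyzed with a model for the detection probabilities, because unrestricted detection can mask a network of independent Poisson counts. We show that this model can be dropped if each pair is counted twice with a shared detection probability, and the latent counts satisfy a monotonicity condition on their second moments. The condition holds for the closed N-mixture model. It also holds for independent replicates of every compound Poisson law with eight moments, except the Poisson law itself. Each pair may have its own unknown detection probability, subject to a lower bound, and no features are used.

For an $I\times J$ network with comparable sides, fixed rank, and random factors satisfying density and overlap conditions, we recover the intensities up to one scalar at the optimal rate $(I+J)^{-1/2}$, without knowing the count law. If the nonnegative factorization is unique, the cross-group graph and both within-group graphs are recovered exactly with probability tending to one, in $(IJ)^{1+o(1)}$ operations. If the count law is known, detection is of order $p$, and $(I+J)p^2\ge\log^3(I+J)$, the scale is recovered as well. The mean squared error is then $O(F(I+J)/(IJp^2))$ for every rank-$F$ network whose nonzero intensities are bounded above and below. This rate is minimax for the closed N-mixture model.

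## I. Introduction

A count recorded on a pair of nodes reflects how often the pair interacts and how easily its interactions are noticed. Separating the two is a basic difficulty in field surveys, acoustic monitoring, and disease reporting. An ecologist needs to know whether a site and a species are weakly associated or merely hard to observe together.

Zhang, Wei, Guerrero, and Uribe [1] describe the intensities by a nonnegative low-rank matrix $UV^\top$. They ask for three graphs: the cross-group graph of $UV^\top$ and the within-group graphs of $UU^\top$ and $VV^\top$. They give recovery conditions when detection is linear in known features, and observe that identification can fail when every pair has a free detection probability. They leave open whether guarantees survive under weaker assumptions on detection and on the count distribution.

These two assumptions turn out to be linked. A thinned Poisson count is a Poisson count of lower intensity, but clustered or repeatedly observed counts do not behave this way. Take two detected events of the same pair, and ask whether they fell in different replicates. Both events had to be detected either way, so the detection probability cancels. For independent Poisson replicates, the chance is always $1/2$. For many other laws it is a strictly monotone function of the intensity, which we call the *split curve*. This curve is unknown when the count law is unknown, but the low rank of the network determines it up to scale.

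Our results assume two replicates with shared detection and a monotone split curve (Assumption 1).

- For fixed rank and random factors (Assumption 2), we recover the intensities up to scale, knowing neither the detection probabilities nor the count law. Under uniqueness of the factorization (Assumption 3), we recover all three graphs exactly (Theorem 1).
- For a known split curve and detection of order $p$, we give a finite-sample bound for deterministic networks of any rank, with nonzero intensities bounded above and below. There is no scale ambiguity, and $p$ may tend to zero (Theorem 2).
- We prove matching lower bounds for the closed N-mixture model. We also show that one count, the sum of two counts, or any number of independent Poisson replicates can carry no information about the network (Theorem 3).
- We obtain the exact recovery of Theorem 1 in almost linear time. For networks without zeros, a convex program attains the bound of Theorem 2 (Theorem 4).

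Section II discusses earlier work, and Section III sets up the model. Section IV states the recovery results and their limits, and Section V gives the algorithms. The main proofs are in the appendices.

## II. Related Work

*a) N-mixture Models:* Royle's model [2] observes one latent Poisson count repeatedly. Moment estimators for it appear in [3], and its sensitivity to assumptions is examined in [4]. Its network versions restrict the detection matrix. Detection is linear in features in [5] and in the finite-sample theory of [1], a Lipschitz function of features in [6], and low-rank plus sparse in [7]. The block model of [8] uses row and column sampling effects. We place no such structure on detection, and use a second count instead.

*b) Thinning Invariants:* The invariance of normalized factorial moments under thinning is classical. It underlies the aggregation indices of Morisita [9] and Lloyd [10], and our split statistic is essentially Morisita's index for two samples. Here each cell has its own intensity and its own detection probability, so no single index can be estimated. The cells must be pooled through the network.

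*c) Unknown Links and Nonnegative Factorization:* Ganti, Balzano, and Willett [11] fit a low-rank matrix jointly with a monotone link, and bound the error of the transformed matrix. We need the matrix before the transformation, with structural zeros and unknown cell weights. Entrywise maps that keep rank bounded are known to be polynomials in related settings [12]. We prove a version for sparse nonnegative factors, together with a linear stability bound. Our uniqueness condition follows [13].

## III. Model and Problem Statement

Let $\Lambda=U_0V_0^\top$, where $U_0\in\mathbb R_+^{I\times F}$ and $V_0\in\mathbb R_+^{J\times F}$ have rows $u_{0,i}$ and $v_{0,j}$. The intensities $\lambda_{ij}$ lie in $\mathcal X=\{0\}\cup[\beta,\bar\lambda]$, with $\beta>0$. We write $n=I+J$, $\|M\|_{\rm av}=\|M\|_F/\sqrt{IJ}$, and $\mathcal E(M)$ for the set of nonzero positions of $M$. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. Scalar functions act on matrices entrywise. Positive constants $c,C$ may change from line to line.

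*a) Model Formulation:* Let $Q_\lambda$, $\lambda\in\mathcal X$, be laws on pairs of nonnegative integers, with $Q_0$ concentrated at $(0,0)$. Given the factors, the cells are independent and

$$
(N^{(1)}_{ij},N^{(2)}_{ij})\sim Q_{\lambda_{ij}},\qquad Y^{(m)}_{ij}\sim{\rm Binomial}(N^{(m)}_{ij},P_{ij}),\quad m=1,2. \tag{1}
$$

The two thinnings are conditionally independent. Only $Y^{(1)}$ and $Y^{(2)}$ are observed.

*b) Detection Probability:* Given the factors, $P_{ij}\in[0,1]$ is deterministic, or is random and independent of the latent counts. Its law may depend arbitrarily on $(i,j,U_0,V_0)$, subject to

$$
\mathbb E P_{ij}^2\ge p^2>0. \tag{2}
$$

Expectations involving counts or detection are conditional on the factors. Since $P_{ij}$ may vanish with positive probability, the model includes missing cells recorded as zeros.

*c) The Split Curve:* With $N_+=N^{(1)}+N^{(2)}$, define

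$$
s(\lambda)=\mathbb E_\lambda[N_+(N_+-1)],\qquad h(\lambda)=\frac{2\,\mathbb E_\lambda[N^{(1)}N^{(2)}]}{s(\lambda)},\qquad h(0)=0 .
$$

**Assumption 1.** For some $L\ge2$ and all $\lambda,\lambda'\in[\beta,\bar\lambda]$, we have $\mathbb E_\lambda N_+^8\le L$, $s(\lambda)\ge1/L$, $h(\lambda)\ge2/L$, and

$$
|\lambda-\lambda'|/L\le|h(\lambda)-h(\lambda')|\le L|\lambda-\lambda'|. \tag{3}
$$

For an example, suppose that a cell has ${\rm Poisson}(\lambda/a)$ encounters. Each contributes an independent copy of $(\xi_1,\xi_2)$ events to the two replicates, where $\mathbb E\xi_1=\mathbb E\xi_2=a>0$ and eighth moments are finite. Both replicates have mean $\lambda$. With $\gamma=\mathbb E\xi_1\xi_2$ and $\sigma=\sum_m\mathbb E\xi_m(\xi_m-1)$, the compound Poisson moment formulas give

$$
\frac{h(\lambda)}{1-h(\lambda)}=\frac{2a\lambda+2\gamma}{2a\lambda+\sigma}.
$$

Assumption 1 therefore holds for some $L$ exactly when $\sigma\ne2\gamma$.

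- For *independent replicates*, $\gamma=0$. The assumption holds unless the counts are Poisson.
- For a *closed population*, $\xi_1=\xi_2$ and $2\gamma-\sigma=2a$, so it always holds. The case $N^{(1)}=N^{(2)}\sim{\rm Poisson}(\lambda)$ is the model of [2], which we call the *closed Poisson law*.

The data enter through two statistics:

$$
W_{ij}=(Y^{(1)}_{ij}+Y^{(2)}_{ij})(Y^{(1)}_{ij}+Y^{(2)}_{ij}-1),\qquad A_{ij}=2Y^{(1)}_{ij}Y^{(2)}_{ij}.
$$

**Lemma 1.** *Under Assumption 1, with $w_{ij}=s(\lambda_{ij})\,\mathbb EP_{ij}^2$,*

$$
0\le A_{ij}\le W_{ij},\quad \mathbb EW_{ij}=w_{ij},\quad \mathbb EA_{ij}=w_{ij}h(\lambda_{ij}),\quad \mathbb EW_{ij}^4\le L\,\mathbb EP_{ij}^2 .
$$

*Proof.* $W_{ij}$ counts ordered pairs of distinct detections, and $A_{ij}$ counts those lying in different replicates. Given $P_{ij}$, each latent pair is detected with probability $P_{ij}^2$. The last bound follows from $W_{ij}^4\le N_+^6W_{ij}$. ∎

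*d) Sparsity:* Let $\mathcal H$ consist of the functions $g:[\beta,\bar\lambda]\to[1/L,2]$ that satisfy (3), extended by $g(0)=0$. With $\tau=p^2/L^3$, our criterion is

$$
\mathcal L(X,g)=\sum_{ij}\ell_{ij}(X_{ij},g),\qquad \ell_{ij}(x,g)=W_{ij}g(x)^2-2A_{ij}g(x)+\tau\mathbf 1\{x>0\}.
$$

This is a weighted least-squares fit to the ratios $A_{ij}/W_{ij}$. The sparsity penalty is needed because non-links have weight zero.

## IV. Recoverability of the Graphs

### A. Unknown Count Law

Fix $F$, $p$, and $0<b<B$. Put $\mathcal D=(\{0\}\cup[b,B])^F$, $\beta=b^2$, and $\bar\lambda=FB^2$. A triple $(U,V,g)$ is *feasible* if $g\in\mathcal H$ and all rows of $U$ and $V$ lie in $\mathcal D$. We study

$$
(\widehat U,\widehat V,\widehat g)\in\arg\min_{(U,V,g)\text{ feasible}}\mathcal L(UV^\top,g),\qquad \widehat\Lambda=\widehat U\widehat V^\top. \tag{4}
$$

The estimator uses only the rank $F$ and the bounds $b,B,L,p$.

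**Assumption 2.** We have $I,J\ge n/L$. The rows of $U_0$ and $V_0$ are independent draws from fixed laws $\nu_U$ and $\nu_V$, with the following properties.

(a) Each law is a mixture over nonempty *patterns* $S\subseteq\{1,\dots,F\}$. Given $S$, the coordinates outside $S$ vanish. The others have a joint density on $[b_0,B_0]^S$ that is bounded above and away from zero. Here $b\le b_0$ and $\sqrt F\,b_0<B_0\le B$.

(b) Every factor occurs in some row pattern and some column pattern.

(c) Some row pattern and some column pattern share at least two factors.

Write $\mathcal U$ and $\mathcal V$ for the supports of $\nu_U$ and $\nu_V$.

**Assumption 3.** If $G$ is invertible, $G^\top u\ge0$ on $\mathcal U$, and $G^{-1}v\ge0$ on $\mathcal V$, then $G$ is a permutation matrix times a positive diagonal matrix.

Assumption 3 is uniqueness of the nonnegative factorization. It holds for sufficiently scattered supports (Appendix C), in particular when all singleton patterns occur on both sides.

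**Theorem 1.** *Let Assumptions 1 and 2 hold and let $n\to\infty$, with any detection satisfying (2). For every minimizer (4), there is a scalar $t\in[1/C,C]$ such that:*

*(a) $\|\widehat\Lambda-t\Lambda\|_{\rm av}=O_P(n^{-1/2})$;*

*(b) $\max_{ij}|\widehat\Lambda_{ij}-t\lambda_{ij}|=o_P(1)$;*

*(c) if Assumption 3 also holds, then with probability tending to one,*

$$
\mathcal E(\widehat U\widehat U^\top)=\mathcal E(U_0U_0^\top),\quad \mathcal E(\widehat V\widehat V^\top)=\mathcal E(V_0V_0^\top),\quad \mathcal E(\widehat U\widehat V^\top)=\mathcal E(\Lambda).
$$

The proof is in Appendix A. Assumption 2(c) excludes an ambiguity: if every link arises from a single factor, all positive entrywise powers of $\Lambda$ also have nonnegative rank at most $F$.

### B. Known Split Curve

When $h$ is known, as for the closed Poisson law, the factors need not be random. The quantities $F$, $p$, and $I/J$ may also vary with $n$.

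**Theorem 2.** *Let Assumption 1 hold, with $p^2\le\mathbb EP_{ij}^2\le Lp^2$ and $np^2\ge\log^3n$. Let $\Lambda$ be any matrix of rank at most $F$ with entries in $\mathcal X$, and let $\widehat\Lambda$ minimize $\mathcal L(\cdot,h)$ over such matrices. For every $\kappa\ge1$, with probability at least $1-C/\kappa$,*

$$
\|\widehat\Lambda-\Lambda\|_{\rm av}^2\le C\kappa^2\,\frac{F(I+J)}{IJ\,p^2}. \tag{5}
$$

*The constant $C$ depends only on $\beta,\bar\lambda,L$.*

The proof is in Appendix B. For fixed $p$, the upper bound on $\mathbb EP_{ij}^2$ is automatic once $L\ge p^{-2}$.

### C. Limits of Recovery

**Theorem 3.**

*(a) Let Assumption 2 hold, with the closed Poisson law and $P_{ij}=1$. For large $n$, every estimator has $\min_t\|t\widehat\Lambda-\Lambda\|_{\rm av}\ge cn^{-1/2}$ with probability at least $1/2$.*

*(b) Take the closed Poisson law, $p\le1/4$, and $F\le\min(I,J)$. For every estimator, there are $\Lambda\in[1,2]^{I\times J}$ of rank at most $F$ and $P\in[p,2p]^{I\times J}$ for which, with probability at least $c$,*

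$$
\|\widehat\Lambda-\Lambda\|_{\rm av}^2\ge c\min\Big\{1,\frac{F(I+J)}{IJ\,p^2}\Big\}.
$$

*(c) There are factor laws satisfying Assumptions 2 and 3, and a fixed $p>0$, for which detection satisfying (2) can make each of the following independent of $(U_0,V_0)$:*

- *any number of independent Poisson replicates;*
- *one replicate of the closed Poisson law;*
- *the sum $Y^{(1)}+Y^{(2)}$, under a count law that satisfies Assumption 1.*

*From such data, $\mathcal E(U_0U_0^\top)$ is found with probability at most $(5/6)^{\lfloor I/2\rfloor}$.*

The proof is in Appendix C. In the last example, the separate replicates reveal all three graphs, while their sum reveals nothing.

**Remark 1.** The explicit exact-recovery condition of [1] requires an effort at least proportional to the number of parameters. Theorem 1 uses two counts of bounded mean per cell. The bound of [6] holds up to scale and has bias terms from the detection model, whereas (5) has neither limitation. With known constant detection, the squared-error rate is $F(I+J)/(IJp)$ [14], so removing the detection model costs a factor $1/p$. Our results do not contain those of [1] and [6], whose independent Poisson counts fall under Theorem 3(c).

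## V. Optimization Algorithms

Problem (4) is nonconvex. However, for fixed $g$ and $V$, it separates over the rows of $U$, and a few columns suffice to place most rows. We exploit this through the exhaustive sampling method of [15].

Let $m=\lceil\sqrt{\log n}\,\rceil$ and $\epsilon=m^{-1/(2F)}$. Let $\mathcal D_\epsilon\subset\mathcal D$ be an $\epsilon$-net with $O(\sqrt m)$ points. Divide $[\beta,\bar\lambda]$ into $\lceil1/\epsilon\rceil$ equal intervals. Let $\mathcal H_\epsilon$ contain the $g\in\mathcal H$ that have $g(\beta)\in\epsilon\mathbb Z$ and are linear on each interval, with slope $\pm L$ or $\pm1/L$.

**Algorithm 1: Recovery without a detection model**

1. Draw column indices $j_1,\dots,j_m$ independently and uniformly.
2. For each $g\in\mathcal H_\epsilon$ and each $(z_1,\dots,z_m)\in\mathcal D_\epsilon^m$:
   - set $u_i\leftarrow\arg\min_{u\in\mathcal D_\epsilon}\sum_{l}\ell_{ij_l}(u^\top z_l,g)$ for all $i$;
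   - set $v_j\leftarrow\arg\min_{v\in\mathcal D_\epsilon}\sum_i\ell_{ij}(u_i^\top v,g)$ for all $j$.
3. Keep the triple $(U,V,g)$ with the smallest value of $\mathcal L$.
4. Minimize $\mathcal L$ over $U\in\mathcal D_\epsilon^I$, then over $V\in\mathcal D_\epsilon^J$, and return the result.

When $h$ is known and $\Lambda$ has no zeros, we use a weighted version of the calibrated loss of [11]:

$$
\min_{X\in[\beta,\bar\lambda]^{I\times J}}\ \pm\sum_{ij}\Big(W_{ij}\int_\beta^{X_{ij}}h(x)\,dx-A_{ij}X_{ij}\Big)+\kappa p\sqrt n\,\|X\|_*. \tag{6}
$$

The sign is $+$ for increasing $h$ and $-$ for decreasing $h$, so (6) is convex.

**Theorem 4.** *(a) In the setting of Theorem 1, Algorithm 1 uses $n^{2+o(1)}$ arithmetic operations, and its output satisfies conclusions (b) and (c) of that theorem.*

*(b) In the setting of Theorem 2, if all $\lambda_{ij}\ge\beta$, then with probability at least $1-C/\kappa$ every solution of (6) satisfies (5).*

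The proof is in Appendix B.

## VI. Conclusion

Two counts with shared detection and a monotone split curve can replace a detection model. For fixed-rank random factors satisfying our assumptions, the count law need not be known either, and all three graphs remain recoverable.

Several limitations remain. The count law must depend on a cell only through its intensity, and nonzero intensities must be bounded below. The constants in Theorem 1 come partly from compactness and are not explicit. Algorithm 1 is an asymptotic construction rather than a practical solver, and we have not shown that it attains the rate of Theorem 1(a).

## Appendix A: Proof of Theorem 1

*Overview.* Lemma 2 controls the noise in the criterion. Lemmas 3 and 4 show that a good fit forces the fitted curve and factors to be correct. Lemma 5 extends this from most nodes to every node.

### A. Mean-Fit Bounds

Let $e_{ij}(x,g)=\mathbb E[\ell_{ij}(x,g)-\ell_{ij}(\lambda_{ij},h)]$, regarded as a deterministic function of $(x,g)$. By Lemma 1,

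$$
e_{ij}(x,g)=w_{ij}\big(g(x)-h(\lambda_{ij})\big)^2+\tau\big(\mathbf 1\{x>0\}-\mathbf 1\{\lambda_{ij}>0\}\big).
$$

On links, $p^2/L\le w_{ij}\le L$ and $w_{ij}h(\lambda_{ij})^2\ge4\tau$. On non-links, $e_{ij}=\tau\mathbf 1\{x>0\}$. Since $g(x)\in[1/L,2]$ for $x>0$, in all cases

$$
cp^2\big(g(x)-h(\lambda_{ij})\big)^2\le e_{ij}(x,g)\le C\big(g(x)-h(\lambda_{ij})\big)^2. \tag{7}
$$

Continue $g|_{[\beta,\bar\lambda]}$ with slope $\pm1$ to a monotone bijection $\bar g$ of $\mathbb R$. Put $\psi_g=\bar g^{-1}\circ h$ on $[\beta,\bar\lambda]$ and $\psi_g(0)=0$. Then $\psi_h={\rm id}$. Every $\psi_g$ belongs to the compact class $\Psi$ of functions that vanish at zero and are bounded by $C$ and $L^2$-bi-Lipschitz on $[\beta,\bar\lambda]$. Moreover,

$$
|x-\psi_g(\lambda)|\le C|g(x)-h(\lambda)|\qquad(x,\lambda\in\mathcal X). \tag{8}
$$

For $x,\lambda>0$, this follows from (3). If exactly one of them vanishes, then $|g(x)-h(\lambda)|\ge1/L$ and the left side is bounded.

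Define

$$
d(X,g)=\|X-\psi_g(\Lambda)\|_{\rm av},\qquad Z(X,g)=\mathcal L(X,g)-\mathcal L(\Lambda,h)-\sum_{ij}e_{ij}(X_{ij},g).
$$

Then (7) and (8) give

$$
cp^2IJ\,d(X,g)^2\le\sum_{ij}e_{ij}(X_{ij},g)\le\mathcal L(X,g)-\mathcal L(\Lambda,h)+|Z(X,g)|. \tag{9}
$$

The constants in (7)–(9) depend only on $\beta,\bar\lambda,L$. In the rest of this appendix, constants may depend on all fixed parameters, but not on $n$ or on the detection laws.

Let $\Gamma$ be $1/n$ times the largest row or column sum of $(W_{ij}^2)$. Each of these $n$ sums has mean and variance at most $Cn$. Bounding the largest deviation by the root of the sum of squared deviations gives $\mathbb E\Gamma\le C$.

Fix a large constant $C_1$. Let $\Theta_\delta$ contain the pairs $(X,g)\in\mathcal X^{I\times J}\times\mathcal H$ with $X=tU'V'^\top$, where $t$ and the rows of $U',V'$ have norm at most $C_1$, and

$$
\|U'-U_0\|_F+\|V'-V_0\|_F\le\delta\sqrt n .
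$$

**Lemma 2.** $\mathbb E\sup_{\Theta_\delta}|Z|\le C(n+\delta n^{3/2})$.

*Proof.* The penalty cancels in $Z$. Symmetrize the remaining terms with independent signs. Every $g\in\mathcal H$ is $C$-Lipschitz on $\mathcal X$. A change of parameters therefore changes the term of cell $(i,j)$ by at most

$$
CW_{ij}\big(\|\Delta u'_i\|+\|\Delta v'_j\|+|\Delta t|+\|\Delta g\|_\infty\big).
$$

Given the data, the symmetrized process vanishes at the truth and is sub-Gaussian for the metric

$$
C\sqrt\Gamma\,\big(\sqrt n\,\|\Delta U'\|_F+\sqrt n\,\|\Delta V'\|_F+n|\Delta t|+n\|\Delta g\|_\infty\big).
$$

Dudley's inequality [16] bounds its expected supremum by $C\int\sqrt{\log\mathcal N(r)}\,dr$, where $\mathcal N(r)$ is the covering number. The factors range over a Euclidean ball of dimension $Fn$ and radius $\delta\sqrt n$, and contribute $C\sqrt\Gamma\,\delta n^{3/2}$. The pair $(t,g)$ has $r$-entropy at most $C/r$ in the supremum norm, and contributes $C\sqrt\Gamma\,n$. Now take expectations. ∎

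### B. Rigidity of Low Rank

Let $\rho$ be the law of $u^\top v$ under $\nu_U\otimes\nu_V$, restricted to positive values. Its support $D$ is a union of intervals $[kb_0^2,kB_0^2]$ with $1\le k\le F$. All of them contain $(Fb_0^2,B_0^2)$, so $D$ is an interval. Perturbing $u$ and $v$ within their boxes shows that

$$
\rho(D')\ge c|D'|^{2F}\quad\text{for every interval }D'\subseteq D. \tag{10}
$$

For $\phi\in L^2(\rho)$, set $\phi(0)=0$ and $K_\phi(u,v)=\phi(u^\top v)$. The map $\phi\mapsto K_\phi$ is an isometry into $L^2(\nu_U\otimes\nu_V)$. Let $\Pi_U$ and $\Pi_V$ be the orthogonal projections onto linear functions of $u$ and of $v$. Put $\Pi^\perp=(1-\Pi_U)\otimes(1-\Pi_V)$.

**Lemma 3.** *(a) If $K_\phi$ has rank at most $F$ and $\phi$ is not constant on $D$, then $\phi$ is a multiple of ${\rm id}$.*

*(b) If $\phi\perp{\rm id}$ in $L^2(\rho)$, then $\|\Pi^\perp K_\phi\|_{L^2}\ge c\|\phi\|_\rho$.*

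*Proof. Step 1: if $K_\phi$ has finite rank, then $\phi$ is a polynomial on $D$.* Take a row pattern and a column pattern with $k\ge1$ common factors. Fixing the other coordinates gives

$$
\phi(x^\top y)=\sum_{l=1}^r f_l(x)\tilde f_l(y)\quad\text{for almost all }x,y\in(b_0,B_0)^k,
$$

where both families can be taken linearly independent. Choose smooth compactly supported $\chi_l$ dual to the $\tilde f_l$. Then $f_l(x)=\int\phi(x^\top y)\chi_l(y)\,dy$. The change of variable $y_1\mapsto x^\top y$ moves all dependence on $x$ into a smooth factor, so $f_l$ is smooth. Likewise $\tilde f_l$ is smooth. By Fubini's theorem, $\phi$ has a smooth version on $(kb_0^2,kB_0^2)$.

Differentiating in $x$ shows that every function $y\mapsto y^\alpha\phi^{(|\alpha|)}(x^\top y)$ lies in the $r$-dimensional span of the $\tilde f_l$. If $k\ge2$, there are at least $r+1$ monomials of degree $r$. Some nonzero polynomial in $y$ times $\phi^{(r)}(x^\top y)$ then vanishes identically, so $\phi^{(r)}=0$.

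If $k=1$, the functions $y^l\phi^{(l)}(xy)$, $0\le l\le r$, are linearly dependent. Thus $\phi$ locally solves an Euler differential equation and is analytic.

The intervals have a common open part, and one of them has $k\ge2$. Hence $\phi(\lambda)=\sum_l c_l\lambda^l$ throughout $D$.

*Step 2: proof of (a).* Let $K_l=(u^\top v)^l\mathbf 1\{u^\top v>0\}$. Let $\mathcal P_l^U$ be the space of functions that are homogeneous polynomials of degree $l$ on each box of $\mathcal U$, and define $\mathcal P^V_l$ similarly. On each side these spaces form a direct sum, and $K_l\in\mathcal P^U_l\otimes\mathcal P^V_l$. Therefore

$$
{\rm rank}\,K_\phi=\sum_{l:\,c_l\ne0}{\rm rank}\,K_l .
$$

For $l\ge1$, we have $K_l=\sum_{|\alpha|=l}\binom l\alpha u^\alpha v^\alpha$. The monomials that do not vanish identically on $\mathcal U$ are linearly independent, and the same holds on $\mathcal V$. So ${\rm rank}\,K_l$ counts the $\alpha$ supported within some row pattern and within some column pattern. By Assumption 2, this count is $F$ for $l=1$ and exceeds $F$ for $l\ge2$. Since $K_0\ne0$, (a) follows.

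*Step 3: the kernel in (b).* If $\Pi^\perp K_\phi=0$, then $K_\phi$ has rank at most $2F$, so Step 1 applies. Linear functions lie in $\mathcal P_1^U$ and $\mathcal P_1^V$. Hence $\Pi^\perp$ is injective on $(\bigoplus_{l\ne1}\mathcal P_l^U)\otimes(\bigoplus_{l\ne1}\mathcal P_l^V)$. It annihilates $K_1$, so $c_l=0$ for $l\ne1$. The kernel of $\phi\mapsto\Pi^\perp K_\phi$ is thus $\mathbb R\,{\rm id}$.

*Step 4: closed range.* Let $k(u,\cdot)$ be the conditional density of $u^\top v$ on $D$, given $u$. Assumption 2 gives $k\le C$, and $\rho$ has density $\rho(\lambda)=\mathbb E_uk(u,\lambda)$. For each coordinate $f$,

$$
\mathbb E_v[\phi(u^\top v)v_f]=\int_D\phi(\lambda)k_f(u,\lambda)\,d\lambda,\qquad 0\le k_f\le Bk .
$$

As a map from $L^2(\rho)$ to $L^2(\nu_U)$, this has squared Hilbert–Schmidt norm

$$
\int_D\frac{\mathbb E_uk_f(u,\lambda)^2}{\rho(\lambda)}\,d\lambda\le C|D| .
$$

So $\phi\mapsto(1\otimes\Pi_V)K_\phi$ is compact, and by symmetry so is $\phi\mapsto(\Pi_U\otimes1)K_\phi$. The map $\phi\mapsto\Pi^\perp K_\phi$ is therefore an isometry plus a compact operator. Such a map has closed range, and is bounded below on the orthogonal complement of its kernel. ∎

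**Lemma 4.** *There is $d_0>0$ such that the following holds with probability tending to one over the factors. For every feasible triple with $d=d(UV^\top,g)\le d_0$, there are $t\in[1/C,C]$ and $G$ with $\|G\|,\|G^{-1}\|\le C$ for which $U'=UG^{-1}$ and $V'=t^{-1}VG^\top$ satisfy*

$$
\frac{\|U'-U_0\|_F+\|V'-V_0\|_F}{\sqrt n}+\|\psi_g-t\,{\rm id}\|_\rho\le C(d+n^{-1/2}).
$$

*Proof.* By Assumption 2(b) and the law of large numbers, we may assume that the smallest singular values satisfy $\sigma_F(U_0),\sigma_F(V_0)\ge c\sqrt n$. Put $X=UV^\top$ and write $\psi_g=t\,{\rm id}+\phi$ on $D$, with $\phi\perp{\rm id}$. Then $|t|$, $\|\phi\|_\infty$, and the Lipschitz constant of $\phi$ are at most $C$. Let $\Pi_n^\perp M$ denote $M$ with the column spaces of $U_0$ and $V_0$ projected out on the left and right.

*Step 1: a sample version of Lemma 3(b).* We show that, with probability tending to one, all such $\phi$ satisfy

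$$
\|\phi(\Lambda)\|_{\rm av}\le C(\|\phi\|_\rho+n^{-1/2}),\qquad \|\phi\|_\rho\le C(\|\Pi_n^\perp\phi(\Lambda)\|_{\rm av}+n^{-1/2}). \tag{11}
$$

For $F+1$ independent rows $u_i$, let $a_i$ be the signed maximal minors of the matrix they form, so that $\sum_ia_iu_i=0$. Define $a'_j$ in the same way from $F+1$ independent $v_j$. Put

$$
\zeta(\phi)=\sum_{i,j}a_ia'_j\,\phi(u_i^\top v_j),\qquad q(\phi)=\mathbb E\,\zeta(\phi)^2 .
$$

The integral Cauchy–Binet formula gives

$$
\mathbb E\Big(\sum_ia_if(u_i)\Big)^2=(F+1)!\,\det(\mathbb Euu^\top)\,\|(1-\Pi_U)f\|_{L^2}^2 .
$$

Applying this on both sides shows that $q(\phi)$ is a positive constant times $\|\Pi^\perp K_\phi\|_{L^2}^2$. So $q(\phi)\ge c\|\phi\|_\rho^2$ for $\phi\perp{\rm id}$.

Let $q_n(\phi)$ be the average of $\zeta(\phi)^2$ over all choices of $F+1$ rows and $F+1$ columns of the sample. Replacing $\phi(\Lambda)$ by $\Pi_n^\perp\phi(\Lambda)$ leaves each $\zeta$ unchanged. The minors are bounded, so $q_n(\phi)\le C\|\Pi_n^\perp\phi(\Lambda)\|_{\rm av}^2$.

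It remains to compare sample and population. Consider the continuous piecewise linear functions on $n$ equal subintervals of $D$, with Hilbert norm

$$
\|f\|_\circ^2=\|f\|_\rho^2+n^{-1}\int_Df'^2 .
$$

Take an interval $D'\ni\lambda$ of length $n^{-\eta}$, where $\eta=1/(2F+1)$. Average the inequality $f(\lambda)^2\le2f(\lambda')^2+2|D'|\int_Df'^2$ over $\lambda'\in D'$ with respect to $\rho$. By (10), this gives $\|f\|_\infty^2\le Cn^{1-\eta}\|f\|_\circ^2$. The random functionals $f\mapsto f(u^\top v)$ and $f\mapsto\zeta(f)$ thus have squared norm at most $R=Cn^{1-\eta}$. Their second-moment operators have norm at most $C$.

For $N$ independent copies of such a vector $y$ in dimension $n+1$, the matrix Bernstein inequality [17] gives

$$
\mathbb E\Big\|\frac1N\sum_{l}y_ly_l^\top-\mathbb Eyy^\top\Big\|\le C\Big(\sqrt{\frac{R\log n}N}+\frac{R\log n}N\Big).
$$

This tends to zero for $N=\lfloor\min(I,J)/(F+1)\rfloor$. Both $\|f(\Lambda)\|_{\rm av}^2$ and $q_n(f)$ are averages, over permutations of rows and columns, of such means over $N$ disjoint blocks. By convexity, the same bound applies to them.

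The interpolant $f$ of $\phi$ has $\|f-\phi\|_\infty\le C/n$ and $\|f\|_\circ^2\le\|\phi\|_\rho^2+C/n$. Hence, with probability tending to one and uniformly in $\phi$,

$$
\big|\|\phi(\Lambda)\|_{\rm av}^2-\|\phi\|_\rho^2\big|+|q_n(\phi)-q(\phi)|\le o(1)\|\phi\|_\rho^2+C/n .
$$

This proves (11).

*Step 2: $\psi_g$ is nearly linear.* Let $M_n(\psi)$ be the average absolute value of the minors of order $F+1$ of $\psi(\Lambda)$, and let $M(\psi)=\mathbb EM_n(\psi)$. The variance of $M_n(\psi)$ is $O(1/n)$, and both functions are $C$-Lipschitz on the compact class $\Psi$. So $M_n\to M$ uniformly, in probability.

The corresponding minors of $X$ vanish, so $M_n(\psi_g)\le Cd$. If $M(\psi)=0$, then $K_\psi$ has rank at most $F$, and $\psi$ is a multiple of ${\rm id}$ on $D$ by Lemma 3(a). By compactness, $\sup_D|\phi|$ is smaller than any prescribed constant once $d_0$ is small enough.

Consequently $\delta:=\|X-t\Lambda\|_{\rm av}\le d+\sup_D|\phi|$ is as small as we wish. The lower Lipschitz bound on $\psi_g$ gives $|t|\ge c$. Since $X\ge0$, $\Lambda\ge0$, and $\|\Lambda\|_{\rm av}\ge c$, we have $t>0$.

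*Step 3: alignment.* Put $\Delta=X-t\Lambda$. For small $\delta$, we have $\sigma_F(X)\ge cn$, and hence $\sigma_F(U),\sigma_F(V)\ge c\sqrt n$. With $G=tV_0^\top V(V^\top V)^{-1}$,

$$
U-U_0G=\Delta V(V^\top V)^{-1},\qquad U_0(GV^\top-tV_0^\top)=\Delta-(U-U_0G)V^\top .
$$

The first identity gives $\|U-U_0G\|_F\le C\delta\sqrt n$, and so $\|G\|,\|G^{-1}\|\le C$. Together, the identities give

$$
\|U'-U_0\|_F+\|V'-V_0\|_F\le C\delta\sqrt n .
$$

*Step 4: the linear bound.* We have $\Pi_n^\perp X=t\,\Pi_n^\perp[(U'-U_0)(V'-V_0)^\top]$ and $\Pi_n^\perp\Lambda=0$. Thus $\|\Pi_n^\perp\phi(\Lambda)\|_{\rm av}\le d+C\delta^2$. Since $\delta\le d+\|\phi(\Lambda)\|_{\rm av}$, (11) yields

$$
\delta+\|\phi\|_\rho\le C(d+n^{-1/2})+C\delta^2 .
$$

By Step 2, the last term can be absorbed on the left. ∎

### C. Accuracy at Every Node

Call a data-dependent feasible triple a *near-minimizer* if $\mathcal L(UV^\top,g)\le\mathcal L(\Lambda,h)+o_P(n^2)$. All feasible pairs $(UV^\top,g)$ lie in $\Theta_C$. By (9) and Lemma 2, a near-minimizer has $\sum e_{ij}=o_P(n^2)$ and $d=o_P(1)$. Lemma 4 then supplies $t,G,U',V'$. By (10) and the Lipschitz bound, we also have $\sup_D|\psi_g-t\,{\rm id}|=o_P(1)$.

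**Lemma 5.** *Let $(U,V,g)$ be a near-minimizer. Suppose that each $u_i$ minimizes $\sum_j\ell_{ij}(u^\top v_j,g)$ over $\mathcal D$ up to $o_P(n)$, uniformly in $i$. Then $\max_i\|u_i'-u_{0,i}\|=o_P(1)$. The analogous statement holds for columns.*

*Proof.* Let $R_i(u)=J^{-1}\sum_j(g(u^\top v_j)-h(\lambda_{ij}))^2$. By (7), the average of $R_i(u_i)$ over $i$ is $o_P(1)$.

*Step 1: every row has a good candidate.* Fix $\eta>0$. With probability tending to one, every ball of radius $\eta$ centered in $\mathcal U$ contains at least $c_\eta n$ true rows. Each $i$ then has an index $k$ with $\|u_{0,k}-u_{0,i}\|\le\eta$ and $R_k(u_k)\le\eta^2$. As $h$ is Lipschitz on $\mathcal X$, we get $R_i(u_k)\le C\eta^2$. Hence $\max_i\min_{u\in\mathcal D}R_i(u)=o_P(1)$.

*Step 2: the noise is small in every row.* Extend $g$ to $\mathbb R$ by linear interpolation on $[0,\beta]$ and by constants outside $[0,\bar\lambda]$. Put

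$$
z_{ij}(x,g)=(W_{ij}-w_{ij})g(x)^2-2(A_{ij}-\mathbb EA_{ij})g(x).
$$

For $u\in\mathcal D$, we have $u^\top v_j=a^\top v_j'$, where $a=tG^{-\top}u$ is bounded. By the Cauchy–Schwarz inequality, replacing $v_j'$ by $v_{0,j}$ changes $\sum_jz_{ij}$ by at most

$$
C\sqrt{n(1+\Gamma)}\,\|V'-V_0\|_F=o_P(n).
$$

For fixed $(a,g)$, the sum $\sum_jz_{ij}(a^\top v_{0,j},g)$ has fourth moment at most $Cn^2$. The probability that its absolute value exceeds $\eta n$ in some row is therefore at most $C/(\eta^4n)$. The pair $(a,g)$ ranges over a fixed compact set, on which the sums are $Cn(1+\sqrt\Gamma)$-Lipschitz. A finite net now gives

$$
\max_i\sup_{u\in\mathcal D}\Big|\sum_jz_{ij}(u^\top v_j,g)\Big|=o_P(n).
$$

*Step 3.* Near-optimality of $u_i$, Steps 1–2, and (7) give $\max_iR_i(u_i)=o_P(1)$. By (8),

$$
\max_i\frac1J\sum_j\big(t\,u_i'^\top v_j'-\psi_g(\lambda_{ij})\big)^2=o_P(1).
$$

Replace $\psi_g$ by $t\,{\rm id}$ and $V'$ by $V_0$. This gives $\max_i\|V_0(u_i'-u_{0,i})\|=o_P(\sqrt n)$. The claim follows because $\sigma_F(V_0)\ge c\sqrt n$. ∎

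### D. Completion of the Proof

*(a)* The truth is feasible, so a minimizer is a near-minimizer. It has $d=o_P(1)$, and $cn^2d^2\le|Z|$ by (9). Condition on factors for which Lemma 4 holds, and let $\kappa\ge1$. If $d\le d_0$ and $2^l\kappa<d\sqrt n\le2^{l+1}\kappa$, then the minimizer lies in $\Theta_{C2^l\kappa/\sqrt n}$ and has $|Z|\ge c4^l\kappa^2n$. By Lemma 2 and Markov's inequality, this has probability at most $C/(2^l\kappa)$. Summing over $l\ge0$ gives $d=O_P(n^{-1/2})$. Since $\widehat\Lambda=tU'V'^\top$, Lemma 4 proves (a).

*(b)* Every row and every column of a minimizer is optimal, so Lemma 5 applies to both factors.

*(c)* Let $x_-$ denote the negative part of a vector. The function

$$
G\mapsto\max_{u\in\mathcal U}\|(G^\top u)_-\|+\max_{v\in\mathcal V}\|(G^{-1}v)_-\|
$$

is continuous on the compact set $\{\|G\|,\|G^{-1}\|\le C\}$. By Assumption 3, it vanishes only at positively scaled permutation matrices. At our $G$, its value is $o_P(1)$. Indeed, $\widehat u_i=G^\top u_i'$ and $\widehat v_j=tG^{-1}v_j'$ are nonnegative, Lemma 5 applies, and the true rows become dense in $\mathcal U$ and $\mathcal V$.

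So $G$ is within $o_P(1)$ of a scaled permutation matrix $G_0$ in the same compact set. It follows that $\widehat U-U_0G_0$ and $\widehat V-tV_0G_0^{-\top}$ tend to zero uniformly over entries. The nonzero entries of all four matrices are at least $c$. Hence, with probability tending to one, $\widehat U$ and $\widehat V$ have the zero patterns of $U_0$ and $V_0$, up to a common permutation of columns. These patterns determine the three edge sets. ∎

## Appendix B: Proofs of Theorems 2 and 4

*a) Proof of Theorem 2.* Write $Z(X)=Z(X,h)$ and $\Delta=X-\Lambda$. The random part of $\ell_{ij}$ is $CW_{ij}$-Lipschitz. Symmetrization and the contraction principle [18, Thm. 4.12] give, for any set of admissible $X$,

$$
\mathbb E\sup|Z(X)|\le C\,\mathbb E\sup\Big|\sum_{ij}\varepsilon_{ij}W_{ij}\Delta_{ij}\Big|,
$$

where the $\varepsilon_{ij}$ are independent signs.

Let $K=(np^2)^{1/3}$. By Lemma 1, $\mathbb EW_{ij}^2\le\mathbb EW_{ij}^4\le Cp^2$. Since $\Delta$ has bounded entries, the cells with $W_{ij}>K$ contribute at most $CIJp^2/K^3\le Cn$.

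For the other cells, we use [19, Cor. 3.12]. An $I\times J$ matrix with independent symmetric entries, of variance at most $v^2$ and magnitude at most $K$, has expected operator norm at most $C(v\sqrt n+K\sqrt{\log n})$. Here this is at most $Cp\sqrt n$, because $np^2\ge\log^3n$. By duality of the nuclear and operator norms,

$$
\mathbb E\sup_{\|\Delta\|_*\le R}|Z(X)|\le C(Rp\sqrt n+n). \tag{12}
$$

Put $r_0=\sqrt{Fn}/p$. Since $\Delta$ has rank at most $2F$, (12) gives $\mathbb E\sup_{\|\Delta\|_F\le r}|Z|\le Cp^2rr_0$ for $r\ge r_0$. By (9), a minimizer satisfies $cp^2\|\Delta\|_F^2\le|Z|$. So the event $2^l\kappa r_0<\|\Delta\|_F\le2^{l+1}\kappa r_0$ has probability at most $C/(2^l\kappa)$. Summing over $l\ge0$ proves (5). ∎

*b) Proof of Theorem 4(a).* Step 2 of the algorithm tries $(C\sqrt m)^me^{O(1/\epsilon)}=n^{o(1)}$ guesses. Each costs $n^{2+o(1)}$ operations.

For large $n$, some $g\in\mathcal H_\epsilon$ is within $C\epsilon$ of $h$. To construct it, use the two slopes with the sign of $h'$. Take the larger one when $g$ is below $h$ at a knot, and the smaller one otherwise. Consider this $g$ and the guess in which $z_l$ is nearest to $v_{0,j_l}$. Put

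$$
f_i(u)=\frac1J\sum_j\ell_{ij}(u^\top v_{0,j},h),\qquad \widehat f_i(u)=\frac1m\sum_l\ell_{ij_l}(u^\top z_l,g).
$$

The size and the Lipschitz constant of $\ell_{ij}$ on $\mathcal X\times\mathcal H$ are at most $C(1+W_{ij})$. A second-moment bound for the sampling error therefore gives

$$
\mathbb E\max_{u\in\mathcal D_\epsilon}|\widehat f_i(u)-f_i(u)|\le C\big(\epsilon+\sqrt{|\mathcal D_\epsilon|/m}\big)\to0 .
$$

Hence $\mathbb E[f_i(u_i)-f_i(u_{0,i})]_+\to0$ uniformly in $i$, and $\mathcal L(UV_0^\top,h)\le\mathcal L(\Lambda,h)+o_P(n^2)$. Replacing $h$ by $g$ and rounding $V_0$ to the net costs $O_P(\epsilon n^2)$. The column update and Steps 3–4 can only lower this value.

The triples obtained after the two minimizations in Step 4 are thus near-minimizers. Restricting a row or column to $\mathcal D_\epsilon$ costs at most $C\epsilon n(1+\sqrt\Gamma)=o_P(n)$. So Lemma 5 applies to the rows of the first triple and to the columns of the second. The triples share $U$, so their alignment matrices satisfy $\|U_0(G_1-G_2)\|_F=o_P(\sqrt n)$, and $G_1-G_2=o_P(1)$. Both uniform bounds therefore hold for the output. The proofs of Theorem 1(b) and (c) use nothing more. ∎

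*c) Proof of Theorem 4(b).* We follow the usual nuclear-norm argument [20]. The expected excess loss of cell $(i,j)$ in (6) is

$$
\pm w_{ij}\int_{\lambda_{ij}}^{X_{ij}}\big(h(x)-h(\lambda_{ij})\big)\,dx\ge cp^2\Delta_{ij}^2 .
$$

This loss is also $CW_{ij}$-Lipschitz, so its centered process $Z$ satisfies (12).

Let $\mu=\kappa p\sqrt n$ and $r=C_2\kappa r_0$, with $C_2\ge1$. Let $\mathcal S$ be the set of admissible $X$ with $\|\Delta\|_F\le r$ and $\|\Delta\|_*\le5\sqrt Fr$. By (12), with probability at least $1-C/\kappa$, we have $|Z|\le\mu\sqrt Fr$ on $\mathcal S$. Since $\Lambda$ has rank at most $F$,

$$
\|X\|_*-\|\Lambda\|_*\ge\|\Delta\|_*-2\sqrt{2F}\,\|\Delta\|_F .
$$

On $\mathcal S$, the objective thus exceeds its value at $\Lambda$ by at least

$$
cp^2\|\Delta\|_F^2+\mu\big(\|\Delta\|_*-4\sqrt Fr\big).
$$

For $C_2>4/c$, this is positive whenever one of the two constraints defining $\mathcal S$ is tight. By convexity, every solution lies in $\mathcal S$. ∎

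## Appendix C: Proof of Theorem 3

*a) Random factors.* Let $z_i$ be the first nonzero entry of $u_{0,i}$. Reveal $V_0$, all patterns, and all other entries of $U_0$. Divide $[b_0,B_0]$ into $\lceil\sqrt n\,\rceil$ equal intervals, and reveal the interval containing each $z_i$. We may assume $\sigma_F(V_0)\ge c\sqrt n$.

Conditionally, the $z_i$ are independent with densities at most $C\sqrt n$, and $z$ lies in a cube of diameter $C$. The inequality

$$
{\rm KL}\big({\rm Poisson}(x)\,\|\,{\rm Poisson}(y)\big)\le(x-y)^2/y \tag{13}
$$

bounds the mutual information between $z$ and the data by $Cn$.

For a fixed guess, the event $\min_t\|t\widehat\Lambda-\Lambda\|_{\rm av}\le c_1n^{-1/2}$ confines $z$ to within $Cc_1$ of a line. Inside the cube, this region is covered by $C/c_1$ balls of radius $Cc_1$. Its prior probability is therefore at most $\pi=(C/c_1)(Cc_1)^I$. Fano's inequality bounds the success probability of any estimator by $(Cn+\log2)/\log(1/\pi)$. This is below $1/3$ for small $c_1$ and large $n$.

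*b) Dependence on $F$ and $p$.* Assume $I\ge J$ by symmetry. Divide the columns into $F$ blocks of nearly equal size, and let $f(j)$ be the block of $j$. For $\omega\in\{0,1\}^{I\times F}$ and $\delta\le1$, put

$$
\lambda_{ij}=1+\delta\omega_{i,f(j)},\qquad P_{ij}=2p/\lambda_{ij}.
$$

The data in a cell are a function of the numbers of events seen only in the first replicate, only in the second, and in both. These are independent Poisson variables with means

$$
2p-4p^2/\lambda_{ij},\qquad 2p-4p^2/\lambda_{ij},\qquad 4p^2/\lambda_{ij}.
$$

By (13), flipping one bit of $\omega$ produces a divergence of at most $Cp^2\delta^2J/F$. Take $\delta^2=c\min\{1,F/(Jp^2)\}$. By Pinsker's inequality, neighboring laws are then within $1/2$ in total variation.

As in Assouad's lemma [21], any estimator of a uniform $\omega$ gets at least a quarter of the bits wrong in expectation. It therefore gets at least an eighth wrong with probability at least $1/8$. Apply this to the nearest member of the family to $\widehat\Lambda$. On that event, $\|\widehat\Lambda-\Lambda\|_{\rm av}^2\ge c\delta^2$. Finally, $1/J\ge(I+J)/(2IJ)$.

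*c) Uninformative data.* We first recall the argument of [13]. Call $\mathcal U$ *sufficiently scattered* if every $x$ with $x^\top u\ge0$ on $\mathcal U$ satisfies $\mathbf 1^\top x\ge\|x\|$, with equality only on the nonnegative coordinate axes. Suppose that $\mathcal U$ and $\mathcal V$ both have this property. For $G$ as in the hypothesis of Assumption 3, let $x_f$ be the columns of $G$ and $y_f$ the rows of $G^{-1}$. Then

$$
F=\sum_f(\mathbf 1^\top x_f)(\mathbf 1^\top y_f)\ge\sum_f\|x_f\|\|y_f\|\ge\sum_fx_f^\top y_f=F .
$$

Equality holds throughout, so Assumption 3 follows.

Now take $F=4$, $b=b_0=1$, and $B=B_0=8$. Let row patterns be uniform among pairs and column patterns uniform among triples, with uniform weights. Assumption 2 holds, and every $\lambda_{ij}$ is positive.

To check scattering, let $x$ have nonnegative inner product with all of $\mathcal U$, or with all of $\mathcal V$. Order its entries as $x_1\ge\dots\ge x_4$. The case $x_4\ge0$ is immediate, so rescale to $x_4=-1$. Test against the pattern on the smallest entries, with weight $8$ on the last coordinate and $1$ on the others. In both cases this gives $x_2+x_3\ge8$, so $x_1\ge x_2\ge4$. Thus $\mathbf 1^\top x>0$ and

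$$
\sum_{f<f'}x_fx_{f'}\ge(x_1-2)(x_2-2)-3>0 .
$$

So $\mathbf 1^\top x>\|x\|$, and both supports are sufficiently scattered.

Put $p=\beta/(2\bar\lambda)$. In the first two cases of the theorem, take $P_{ij}=\beta/\lambda_{ij}$. All observed counts are then independent ${\rm Poisson}(\beta)$ variables.

In the third case, let $N^{(m)}\sim{\rm Poisson}(T_m)$ independently, where $T_1,T_2$ are independent ${\rm Gamma}(\lambda,1)$ variables. Then $h(\lambda)=\lambda/(2\lambda+1)$, and Assumption 1 holds. Take $P_{ij}\sim{\rm Beta}(\beta,2\lambda_{ij}-\beta)$, whose mean is at least $p$. By the beta–gamma identity, $P_{ij}(T_1+T_2)\sim{\rm Gamma}(\beta,1)$. The law of the summed counts therefore does not depend on the factors.

Finally, the row pairs $(1,2),(3,4),\dots$ are independently adjacent in $\mathcal E(U_0U_0^\top)$, each with probability $5/6$. A guess that is independent of the factors is correct on all of them with probability at most $(5/6)^{\lfloor I/2\rfloor}$. ∎
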